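# Riccati Perturbation Bounds for LQR Design on POD Reduced-Order Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-quadratic regulators (LQR) for large plants are often designed on a reduced model obtained by proper orthogonal decomposition (POD). We prove an a priori guarantee for this practice. It covers stabilizable and detectable discrete-time plants whose snapshots are taken under a stabilizing gain with white probing noise. If the first discarded POD eigenvalue is below a threshold, then the gain designed on the Galerkin model stabilizes the plant. With $m$ inputs, its excess cost is at most a constant times the sum of the first $m$ discarded eigenvalues. The threshold and the constant depend only on operator norms and two resolvent bounds, and not on the state dimension, the reduced order, or a spectral gap. The bound extends, with a statistical term, to models fitted by least squares to one trajectory with Gaussian noise, provided the retained modes lie above a noise floor. The truncation term is sharp in the worst case up to constants, and the statistical term is minimax optimal for regularly decaying spectra. The main tool is a Riccati perturbation bound for model errors that are dissipative but need not be small in norm.

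## I. Introduction

The LQR gain of a plant with many states is rarely computed from the full discrete algebraic Riccati equation (DARE). Instead, one records state snapshots, keeps their $r$ leading principal components (the POD basis), and solves a DARE of order $r$ [2]. The reduced model comes from Galerkin projection, or from a least-squares fit as in dynamic mode decomposition with control [3] and operator inference [4]. One then needs to know whether the resulting gain stabilizes the plant, and how much cost is lost.

Existing DARE perturbation bounds do not answer this question. Those of Konstantinov et al. [5], Mania et al. [6], and Simchowitz and Foster [7] require a model error that is small in norm. So does the frequency domain bound of Newton, Balzano and Seiler [1], which is the starting point of this paper. Perdomo et al. [8] weight the error by the state covariance, but still require it to be small in operator norm. The error of a POD model can stay equal to $1/2$ while the discarded energy tends to zero (Example 2.3).

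On the model reduction side, Newton et al. [9] proved that POD design is optimal for a class of problems with exact low-rank structure. There are also a posteriori estimates for open-loop control [10] and estimates for discounted value functions [11]. A long-standing concern is that a basis recorded under one input may not represent the controlled plant [12], and the lack of a stability guarantee for the reduced Riccati design is noted in [13].

In this paper we give such a guarantee under the stabilizability and detectability assumptions of [1]. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the POD eigenvalues of the plant under a stabilizing gain and white probing. If $\sigma_{r+1}$ is below a dimension-free threshold, then the Galerkin design $\hat K$ is stabilizing and
$$J(\hat K)-J^\star\le \text{const}\cdot(\sigma_{r+1}+\cdots+\sigma_{r+m}).$$
The plant may be unstable and non-normal, and the total discarded energy need not be small. We also treat an unknown plant observed along one Gaussian trajectory of length $N$. For example, if the noise eigenvalues decay like $j^{-\alpha}$ with $\alpha>1$, a suitably truncated least-squares design loses $O(N^{-\alpha/(\alpha+1)})$. No method has a better worst-case rate.

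Section II states the problem. Section III bounds the change in the DARE solution and gain when the model error satisfies a dissipation inequality in the sense of Willems [14]. Section IV shows that both POD models satisfy this inequality, derives the cost bounds, and proves the lower bounds.

## II. Problem Formulation

Consider the plant
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m, \tag{1}$$
where the $w_k$ are i.i.d. $\mathcal N(0,W)$ with $W\succeq0$. The stage cost is $|Cx_k|^2+|u_k|^2$. A general input weight $R\succ0$ is reduced to this case by rescaling $u$. Let $J(\hat K)$ be the steady-state mean stage cost under $u_k=-\hat Kx_k$, with $J(\hat K)=\infty$ if $\hat K$ is not stabilizing.

We write $|\cdot|$ for the Euclidean norm, $|a|_G^2=a^\top Ga$, and $\|\cdot\|$ for the spectral norm. The norm $\|M\|_{(j)}$ is the root sum of squares of the $j$ largest singular values of $M$. It equals $\|M\|$ when $j=1$, and $\|M\|_F$ when $M$ has at most $j$ rows. It satisfies $\|M_1MM_2\|_{(j)}\le\|M_1\|\|M\|_{(j)}\|M_2\|$. Following [1], we measure the stability of a Schur matrix by
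$$\hat c(M):=\max_{|z|\ge1}\|(zI-M)^{-1}\|.$$

**Assumption 2.1.** There are matrices $K_0$, $H$ and a number $\kappa\ge2$ such that

- (a) $A_0:=A-BK_0$ is Schur and $\hat c(A_0)\le\kappa$,
- (b) $A-HC$ is Schur and $\hat c(A-HC)\le\kappa$,
- (c) each of $A,B,C,W,K_0,H$ has spectral norm at most $\kappa$.

We write $a\lesssim b$ if $a\le\kappa^{p}b$ for some universal exponent $p$. A hypothesis $a\ll b$ means $a\le\kappa^{-p}b$ for a sufficiently large universal $p$. The exponents hidden in $\lesssim$ never depend on those hidden in $\ll$. We do not compute these exponents.

**Lemma 2.2** (see [16]). *Let $(A,B)$ be stabilizable and $(C,A)$ detectable. Then the DARE*
$$P=C^\top C+A^\top PA-A^\top PB(I+B^\top PB)^{-1}B^\top PA$$
*has a unique solution $P\succeq0$. With $S:=I+B^\top PB$ and $K:=S^{-1}B^\top PA$, the matrix $L:=A-BK$ is Schur. The gain $K$ attains the least noise-free total cost $x_0^\top Px_0$ and the least mean cost $J^\star=\operatorname{tr}(PW)$.*

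We use the DARE in the following bilinear form, valid for all $(x,u)$ and $(x',u')$:
$$(Cx)^\top Cx'+u^\top u'=x^\top Px'-(Ax+Bu)^\top P(Ax'+Bu')+(u+Kx)^\top S(u'+Kx'). \tag{2}$$

Snapshots are generated from $x_0=0$ by the input
$$u_k=-K_0x_k+\xi_k, \tag{3}$$
where the $\xi_k$ are i.i.d. $\mathcal N(0,I)$ and independent of the process noise. The steady-state covariance solves
$$\Sigma=A_0\Sigma A_0^\top+BB^\top+W. \tag{4}$$
Its eigenvalues are $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_j=0$ for $j>n$.

A *reduced model* consists of a matrix $V\in\mathbb R^{n\times r}$ with orthonormal columns, dynamics $a^+=A_ra+B_ru$, and the cost factor $C_r=CV$. We denote its DARE solution and gain by $P_r$ and $K_r$. The gain applied to the plant is
$$\hat K:=K_rV^\top .$$
We study two such models.

*Galerkin model.* The columns of $V$ are $r$ leading eigenvectors of $\Sigma$, and $A_r=V^\top AV$, $B_r=V^\top B$.

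*Least-squares model.* From one trajectory, form
$$X=\tfrac1{\sqrt N}[x_0\ \cdots\ x_{N-1}],\qquad Y=\tfrac1{\sqrt N}[x_1\ \cdots\ x_N],\qquad U=\tfrac1{\sqrt N}[u_0\ \cdots\ u_{N-1}].$$
Let $\hat\Sigma=XX^\top$ have eigenvalues $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$. The columns of $V$ are $r$ leading eigenvectors of $\hat\Sigma$, and
$$[A_r\ \ B_r]=V^\top Y\begin{bmatrix}V^\top X\\ U\end{bmatrix}^{\dagger}. \tag{5}$$
We allow $r=0$, with $\hat\sigma_0=\infty$ and $\hat K=0$.

Our goal is to bound $J(\hat K)-J^\star$. The *model error* is the linear map
$$d(a,u):=Va^+-AVa-Bu. \tag{6}$$
The next example shows that it cannot be treated as small.

**Example 2.3.** Let $Ae_j=\frac12e_{j+1}$ for $j<n$ and $Ae_n=0$. Let $B=e_1$, $C=I$, $W=0$ and $K_0=H=0$, so that $\kappa=2$. Then $\Sigma=\operatorname{diag}(4^{1-j})$, and the discarded energy decays exponentially in $r$. Nevertheless, the Galerkin model has $|d(e_r,0)|=1/2$ for every $r<n$. Both DARE solutions are diagonal, with $(P_r)_{rr}=1$ and $P_{rr}\ge5/4$. Hence $\|P_r-V^\top PV\|\ge1/4$.

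We close this section with two comments on the assumptions. First, every stabilizable and detectable problem satisfies Assumption 2.1 for some $\kappa$, and a stable plant allows $K_0=H=0$. The matrix $H$ appears only in the analysis. Second, $C$ and $W$ may have any rank, and we assume neither controllability nor a gap between $\sigma_r$ and $\sigma_{r+1}$.

## III. Perturbation Bounds for Dissipative Model Errors

The error in Example 2.3 is large, but it removes the state that produced it and so cannot recur. The following definition captures this property with a storage function $|a|_G^2$.

**Definition 3.1.** Let $G\succeq0$, $\theta\ge0$, and let $\Omega$ be a matrix with $\|\Omega\|^2\|G\|\le6$. A reduced model is *$(G,\Omega,\theta)$-dissipative* if $d(a,u)=\Omega h(a,u)$ for a linear map $h$ such that
$$|h(a,u)|^2+|a^+|_G^2\le(1+\theta)|a|_G^2+|a|^2+|u|^2\qquad\text{for all }a,u. \tag{7}$$

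Perturbations of $A$ and $B$ of norm at most $\epsilon$ correspond to $V=I$, $G=0$, $\theta=0$ and $\Omega=\sqrt2\,\epsilon I$. When $G\ne0$, the error $d$ can have norm of order one however small $\Omega$ is.

We first show that such a model inherits the stability properties of the plant.

**Lemma 3.2.** *Let Assumption 2.1 hold, and let the model be $(G,\Omega,\theta)$-dissipative with $\|\Omega\|\ll1$ and $\theta\ll1$. Then $(A_r,B_r)$ is stabilizable, $(C_r,A_r)$ is detectable, and $\|P_r\|,\|K_r\|\lesssim1$. Moreover, there is $\Gamma$, depending only on $\kappa$, with $2\le\Gamma\lesssim1$ and*
$$\|(A_r-B_rK_r)^k\|^2,\ \ \|(A_r-B_rKV)^k\|^2\ \le\ \Gamma(1-1/\Gamma)^k\qquad(k\ge0).$$

*Proof.* Along any trajectory of the reduced model, $x_k:=Va_k$ satisfies $x_{k+1}=Ax_k+Bu_k+d_k$. Sum (7) over $k<\bar k$ and multiply by $\|\Omega\|^2$. Since $\|\Omega\|^2\|G\|\le6$, we obtain
$$\sum_{k<\bar k}|d_k|^2\le6|a_0|^2+(6\theta+\|\Omega\|^2)\sum_{k<\bar k}\big(|a_k|^2+|u_k|^2\big). \tag{8}$$

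First take $u_k=-KVa_k$, so that $x_{k+1}=Lx_k+d_k$. Parts (a) and (c) of Lemma A.1, together with (8), give
$$\sum_{k\le\bar k}|a_k|^2\lesssim|a_0|^2+(\theta+\|\Omega\|^2)\sum_{k<\bar k}|a_k|^2 .$$
The last term can be absorbed on the left, so $\sum_k|a_k|^2\lesssim|a_0|^2$. Thus $KV$ stabilizes the model, at total cost $\lesssim|a_0|^2$.

Next take any input, and write $x_{k+1}=(A-HC)x_k+HC_ra_k+Bu_k+d_k$. The same argument gives
$$\sum_{k\le\bar k}|a_k|^2\lesssim|a_0|^2+\sum_{k<\bar k}\big(|C_ra_k|^2+|u_k|^2\big). \tag{9}$$
With $u=0$, this shows that every unobservable trajectory decays, which is detectability.

Hence Lemma 2.2 applies to the model. The cost of $KV$ gives $\|P_r\|\lesssim1$, and $K_r^\top K_r\preceq P_r$ gives $\|K_r\|\lesssim1$. By (9), the optimal trajectories also satisfy $\sum_k|a_k|^2\lesssim|a_0|^2$. Lemma A.1(b) now yields both decay bounds. ∎

Example 2.3 shows that the two DARE solutions can be close only in a weighted sense. The storage function supplies the weight.

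**Theorem 3.3.** *Let Assumption 2.1 hold, and let the model be $(G,\Omega,\theta)$-dissipative with $\|\Omega\|\ll1$ and $\theta\ll1$. Set $T:=(I+G)^{-1/2}$. Then, for every $j\ge1$,*
$$\|T(P_r-V^\top PV)T\|_{(j)}+\|(K_r-KV)T\|_{(j)}\lesssim\|\Omega\|_{(j)}. \tag{10}$$

*Proof.* Fix $v,v'\in\mathbb R^r$ and $b\in\mathbb R^m$. We compare two trajectories of the reduced model:

- The first is optimal for the model: $a_0=Tv$ and $u_k=-K_ra_k$.
- The second uses the optimal gain of the plant after one impulse: $a_0'=Tv'$, $u_0'=-KVa_0'+b$, and $u_k'=-KVa_k'$ for $k\ge1$.

Set $x_k=Va_k$ and $y_k=Ax_k+Bu_k=x_{k+1}-\Omega h_k$, and define the primed quantities in the same way. Both trajectories decay exponentially by Lemma 3.2.

We evaluate the mixed cost $\sum_k[(Cx_k)^\top Cx_k'+u_k^\top u_k']$ in two ways. Identity (2) for the *model* telescopes to $a_0^\top P_ra_0'$, because $u_k+K_ra_k=0$. Identity (2) for the *plant* gives
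$$x_0^\top Px_0'+a_0^\top(KV-K_r)^\top Sb+\sum_k\big(x_{k+1}^\top Px_{k+1}'-y_k^\top Py_k'\big),$$
because $u_k'+Kx_k'=0$ for $k\ge1$. Equating the two expressions yields the exact relation
$$v^\top T(P_r-V^\top PV)Tv'+v^\top T(K_r-KV)^\top Sb=\sum_{k\ge0}\big(h_k^\top\Omega^\top Px_{k+1}'+y_k^\top P\Omega h_k'\big). \tag{11}$$

We now bound the four factors on the right. Let $\rho=1-1/\Gamma\ge1/2$. By (6) and (8), $|a_1'|\lesssim|(v',b)|$. Lemma 3.2 therefore gives
$$|y_k|^2\lesssim\rho^k|v|^2,\qquad|x_{k+1}'|^2\lesssim\rho^k|(v',b)|^2 .$$
Iterating (7) and using $|a_0|_G\le|v|$ gives
$$|h_k|^2\le(1+\theta)^{k+1}\Big(|a_0|_G^2+\sum_i\big(|a_i|^2+|u_i|^2\big)\Big)\lesssim(1+\theta)^k|v|^2 .$$
Likewise, $|h_k'|^2\lesssim(1+\theta)^k|(v',b)|^2$.

These vectors depend linearly on $v$ or on $(v',b)$. So the $k$th term of (11) is a bilinear form with matrix $M_1\Omega^\top M_2+M_3\Omega M_4$, where
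$$\|M_1\|\|M_2\|+\|M_3\|\|M_4\|\lesssim\big((1+\theta)\rho\big)^{k/2}.$$
Since $\theta\ll1$, we may assume $\theta\le1/(2\Gamma)$, and then $(1+\theta)\rho\le1-1/(2\Gamma)$. Summing over $k$ gives
$$\big\|\,[\,T(P_r-V^\top PV)T\quad T(K_r-KV)^\top S\,]\,\big\|_{(j)}\lesssim\|\Omega\|_{(j)}.$$
Finally, $S\succeq I$ gives (10). ∎

## IV. Main Results

Theorem 3.3 controls the gain error only in a weighted norm. We first show that this is enough to close the loop on the plant. The lemma combines the standard cost difference formula [17] with a frequency domain version of the change of measure argument in [8, Lemma 2.1]. Here stability is a conclusion of the lemma.

**Lemma 4.1.** *Let Assumption 2.1 hold, and let $D=\hat K-K$ satisfy $\|D\|\,\|D\Sigma^{1/2}\|\ll1$. Then $A-B\hat K$ is Schur and $J(\hat K)-J^\star\lesssim\|D\Sigma^{1/2}\|_F^2$.*

*Proof.* The resolvents $R_0=(zI-A_0)^{-1}$ and $R_L=(zI-L)^{-1}$ satisfy
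$$DR_L=DR_0-DR_0B\,(K-K_0)R_L. \tag{12}$$
By (4), $A_0^kBB^\top(A_0^k)^\top\preceq\Sigma$. Hence $\|DA_0^kB\|$ is bounded by $\|D\Sigma^{1/2}\|$, and it is also bounded by $\kappa\|D\|\|A_0^k\|$. Take the geometric mean of these bounds and sum over $k$ using Lemma A.1. This gives
$$\|DR_0B\|_{\mathcal H_\infty}\lesssim\big(\|D\|\|D\Sigma^{1/2}\|\big)^{1/2}.$$
By (12) and the hypothesis, $\|DR_LB\|_{\mathcal H_\infty}\le1/2$. Therefore
$$\det(zI-A+B\hat K)=\det(zI-L)\det(I+DR_LB)\ne0\qquad(|z|\ge1),$$
so $\hat K$ is stabilizing.

The steady-state expectation of (2), with $(x',u')=(x,u)$, gives $J(\hat K)-J^\star=\mathbb E|Dx|_S^2$. The closed-loop map from $w$ to $Dx$ is $(I+DR_LB)^{-1}DR_L$. Hence
$$J(\hat K)-J^\star\le4\|S\|\,\|DR_LW^{1/2}\|_{\mathcal H_2}^2 .$$
Applying (12) again,
$$\|DR_LW^{1/2}\|_{\mathcal H_2}\le\|DR_0W^{1/2}\|_{\mathcal H_2}+\|DR_0B\|_{\mathcal H_2}\|(K-K_0)R_LW^{1/2}\|_{\mathcal H_\infty}.$$
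The $\mathcal H_\infty$ norm is $\lesssim1$ by Lemma A.1. By (4), the squares of the two $\mathcal H_2$ norms on the right sum to $\|D\Sigma^{1/2}\|_F^2$. ∎

### A. The Galerkin model

**Theorem 4.2.** *There is a universal constant $p$ with the following property. Let Assumption 2.1 hold, and let $\sigma_r>0$ and $\sigma_{r+1}\le\kappa^{-p}$. Then the Galerkin model is stabilizable and detectable, the gain $\hat K=K_rV^\top$ stabilizes the plant, and*
$$J(\hat K)-J^\star\le\kappa^{p}\,(\sigma_{r+1}+\cdots+\sigma_{r+m}). \tag{13}$$

*Proof.* Let $\Lambda=V^\top\Sigma V$ and $\Pi=I-VV^\top$. By (4), $A_0\Sigma A_0^\top+BB^\top\preceq\Sigma$. Hence $[A_0\Sigma^{1/2}\ \ B]=\Sigma^{1/2}Z$ for some $Z$ with $\|Z\|\le1$. Given $(a,u)$, set
$$\xi=u+K_0Va,\qquad\psi=Z\begin{bmatrix}V\Lambda^{-1/2}a\\ \xi\end{bmatrix}.$$
Then $AVa+Bu=\Sigma^{1/2}\psi$. Since $\Pi$ commutes with $\Sigma$, we have $a^+=\Lambda^{1/2}V^\top\psi$ and $d=-\Pi\Sigma^{1/2}\Pi\psi$. Consequently,
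$$|\Pi\psi|^2+|a^+|_{\Lambda^{-1}}^2=|\psi|^2\le|a|_{\Lambda^{-1}}^2+|\xi|^2. \tag{14}$$

Let $\beta=1+\kappa^2$, so that $|\xi|^2\le\beta(|a|^2+|u|^2)$. Dividing (14) by $\beta$ gives (7) with
$$G=\Lambda^{-1}/\beta,\qquad\Omega=\sqrt\beta\,\Pi\Sigma^{1/2},\qquad h=-\Pi\psi/\sqrt\beta,\qquad\theta=0.$$
Moreover, $\|\Omega\|^2\|G\|=\sigma_{r+1}/\sigma_r\le1$. This is where the choice of the *leading* eigenvectors matters. As $\|\Omega\|^2=\beta\sigma_{r+1}\ll1$, Lemma 3.2 and Theorem 3.3 apply.

For $D=\hat K-K$ we have $\|D\|\lesssim1$ and
$$D\Sigma^{1/2}=(K_r-KV)\Lambda^{1/2}V^\top-K\Pi\Sigma^{1/2}.$$
Also, $\|T^{-1}\Lambda^{1/2}\|^2=\|\Lambda+\beta^{-1}I\|\lesssim1$. So (10) gives $\|D\Sigma^{1/2}\|_{(j)}^2\lesssim\sigma_{r+1}+\cdots+\sigma_{r+j}$. The case $j=1$ verifies the hypothesis of Lemma 4.1, and the case $j=m$ then gives (13). ∎

Truncating a Lyapunov equation is a classical way to prove that a reduced model is stable [15]. Inequality (14) also keeps the truncated term. This preserves the frequency domain constant of [1] up to a square, with no smallness condition on $\sigma_{r+1}$.

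**Proposition 4.3.** *Let $A_0$ be Schur, $c=\hat c(A_0)$ and $\sigma_r>0$. Then the Galerkin matrix $V^\top A_0V$ is Schur, and*
$$\hat c(V^\top A_0V)\le c+2\,\frac{\sigma_{r+1}}{\sigma_r}\,c^2 .$$

*Proof.* Inequality (14) extends to complex vectors. Take $\xi=0$, $|z|\ge1$ and $f=za-a^+$. Since $|a^+|_{\Lambda^{-1}}\ge|a|_{\Lambda^{-1}}-|f|_{\Lambda^{-1}}$, it gives
$$|d|^2\le2\sigma_{r+1}|a|_{\Lambda^{-1}}|f|_{\Lambda^{-1}}\le2(\sigma_{r+1}/\sigma_r)|a||f|.$$
The decomposition $(zI-A_0)Va=Vf+d$ is orthogonal, so $|a|^2\le c^2(|f|^2+|d|^2)$. Solving the resulting quadratic inequality for $|a|$ proves the claim. ∎

### B. The least-squares model

Form matrices $\Xi$ and $E$ from $(\xi_k)$ and $(w_k)$ in the same way as $U$. Then $U=-K_0X+\Xi$ and $Y=AX+BU+E$. The next lemma is deterministic. The Lyapunov equation (4) is replaced by the fact that $X$ and $Y$ share all but one column.

**Lemma 4.4.** *Let Assumption 2.1 hold. Let $0<\lambda\le\hat\sigma_r$ and $\theta,\lambda,\hat\sigma_{r+1}\ll1$. Suppose that each of*
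$$\|\Xi\Xi^\top-I\|^2,\qquad\|E\Xi^\top\|^2,\qquad\frac{|x_N|^2}{N},\qquad\Big\|\begin{bmatrix}E\\ \Xi\end{bmatrix}X^\top(\hat\Sigma+\lambda I)^{-1/2}\Big\|^2 \tag{15}$$
*is at most $\theta\lambda$. Set $\Lambda=V^\top\hat\Sigma V$, $\Pi=I-VV^\top$, $\Omega_0=(\Pi\hat\Sigma+\lambda I)^{1/2}$ and $\beta=32\kappa^4$. Then the model (5) is $(G,\Omega,5\theta)$-dissipative with*
$$G=\Lambda^{-1}/\beta,\qquad\Omega=\sqrt\beta\,[\,\Omega_0\quad\kappa^{-1}A\Omega_0\quad\Omega_0\,].$$

*Proof.* The matrix $O=X^\top V\Lambda^{-1/2}$ has orthonormal columns, with $XO=V\Lambda^{1/2}$ and $X(I-OO^\top)=\Pi X$. Since $\Lambda\succeq\lambda I$, the last bound in (15) gives
$$\|EO\|^2,\ \|\Xi O\|^2\le2\theta\lambda,\qquad\|EX^\top\Pi\|^2\le\theta\lambda(\hat\sigma_{r+1}+\lambda).$$
Let $\tilde U=U(I-OO^\top)=\Xi-\Xi OO^\top-K_0\Pi X$. Its $m$th singular value is at least
$$(1-\sqrt{\theta\lambda})^{1/2}-\sqrt{2\theta\lambda}-\kappa\sqrt{\hat\sigma_{r+1}}\ge1/2 .$$
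In particular, the regressor matrix in (5) has full row rank. We also have
$$\|E\tilde U^\top\|\le\sqrt{\theta\lambda}\,\Big(1+2\sqrt{\theta\lambda}+\kappa\sqrt{\hat\sigma_{r+1}+\lambda}\Big)\le\sqrt\lambda/2. \tag{16}$$

Next we express a step of the model as a combination of snapshots. Given $(a,u)$, let $g=g_1+g_2$, where
$$g_1=O\Lambda^{-1/2}a,\qquad g_2=\tilde U^\dagger(u-Ug_1).$$
Then $O^\top g_2=0$, $V^\top Xg=a$ and $Ug=u$. Moreover, $g$ lies in the row space of the regressor matrix. Hence (5) gives $a^+=V^\top Yg$.

We have $|g_1|=|a|_{\Lambda^{-1}}$. Also $u-Ug_1=u+K_0Va-\Xi g_1$, and $|\Xi g_1|\le\sqrt{2\theta}\,|a|\le|a|$. Therefore
$$|g_2|^2\le4\big(|u|+(\kappa+1)|a|\big)^2\le16\kappa^2\big(|a|^2+|u|^2\big). \tag{17}$$

Since $Xg=Va+\Pi Xg_2$, the model error is
$$d=-\Pi Yg+A\Pi Xg_2+Eg .$$
This equals $\Omega h$ with $h=(h_1,h_2,h_3)/\sqrt\beta$, where
$$h_1=-\Omega_0^{-1}\Pi Yg,\qquad h_2=\kappa\,\Omega_0^{-1}\Pi Xg_2,\qquad h_3=\Omega_0^{-1}Eg.$$

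To bound $h_1$, recall that $x_0=0$. Thus
$$YY^\top=\hat\Sigma+x_Nx_N^\top/N\preceq(1+\theta)\big(V\Lambda V^\top+\Pi\Omega_0^2\big),$$
which implies
$$|h_1|^2+|a^+|_{\Lambda^{-1}}^2\le(1+\theta)\big(|g_1|^2+|g_2|^2\big).$$
Next, $|h_2|\le\kappa|g_2|$, because $\|\Omega_0^{-1}\Pi X\|\le1$. Finally, $g_2=\tilde U^\top y$ for some $y$ with $|y|\le2|g_2|$. So (16) gives $|Eg_2|\le\sqrt\lambda|g_2|$, and hence $|h_3|^2\le4\theta|g_1|^2+2|g_2|^2$.

Adding the three bounds gives
$$\beta|h|^2+|a^+|_{\Lambda^{-1}}^2\le(1+5\theta)|a|_{\Lambda^{-1}}^2+2\kappa^2|g_2|^2 .$$
Use (17) and divide by $\beta$ to obtain (7). The remaining condition holds because $\|\Omega\|^2\|G\|\le3(\hat\sigma_{r+1}+\lambda)/\hat\sigma_r\le6$. ∎

The required number of samples depends on the *effective dimension*, familiar from kernel regression [18]:
$$n_\lambda:=\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big).$$

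**Theorem 4.5.** *There is a universal constant $p$ with the following property. Let Assumption 2.1 hold, and let $t\ge1$, $0<\lambda\le\kappa^{-p}$ and*
$$N\lambda\ge\kappa^{p}(n_\lambda+m+t). \tag{18}$$
*With probability at least $1-5e^{-t}$, the following holds simultaneously for all $r$ with $\hat\sigma_r\ge\lambda$ and $\hat\sigma_{r+1}\le\kappa^{-p}$. The least-squares model is stabilizable and detectable, $\hat K=K_rV^\top$ stabilizes the plant, and*
$$J(\hat K)-J^\star\le\kappa^{p}\big(m\lambda+\hat\sigma_{r+1}+\cdots+\hat\sigma_{r+m}\big). \tag{19}$$
*In particular, keeping exactly the modes with $\hat\sigma_j\ge\lambda$ gives a model of order $r\le40n_\lambda+80t$ and an excess cost of at most $2\kappa^pm\lambda$.*

*Proof.* Let $\delta=(n_\lambda+m+t)/N$, so that $\delta\le\kappa^{-p}\lambda$. We work on the event of Lemma A.2, which does not depend on $r$. There, the quantities in (15) are at most $\theta\lambda$ for some $\theta\lesssim\delta/\lambda$. For $p$ large enough, Lemma 4.4, Lemma 3.2 and Theorem 3.3 therefore apply.

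For $D=\hat K-K$ we have $\|D\|\lesssim1$ and
$$D(\hat\Sigma+\lambda I)^{1/2}=(K_r-KV)(\Lambda+\lambda I)^{1/2}V^\top-K\Pi\Omega_0 .$$
Here $\|T^{-1}(\Lambda+\lambda I)^{1/2}\|^2\le2\|\Lambda+\beta^{-1}I\|\lesssim1$, and $\|\Omega\|_{(j)}\lesssim\|\Omega_0\|_{(j)}$. Lemma A.2(b) and (10) now give
$$\|D\Sigma^{1/2}\|_{(j)}^2\le10\,\|D(\hat\Sigma+\lambda I)^{1/2}\|_{(j)}^2\lesssim j\lambda+\hat\sigma_{r+1}+\cdots+\hat\sigma_{r+j}.$$
Using this for $j=1$ and $j=m$ in Lemma 4.1 proves stability and (19).

For the order of the model, Lemma A.2(b) gives
$$r\le2\operatorname{tr}\big(\hat\Sigma(\hat\Sigma+\lambda I)^{-1}\big)\le20\operatorname{tr}\big(\hat\Sigma(\Sigma+\lambda I)^{-1}\big)\le40n_\lambda+80t. \qquad\blacksquare$$

**Corollary 4.6.** *Let Assumption 2.1 hold and let $t\ge1$. Let $\lambda$ be the least solution of (18), and suppose $N$ is large enough that $\lambda\le\kappa^{-p}$. Keep the modes with $\hat\sigma_j\ge\lambda$. With probability at least $1-5e^{-t}$, the excess cost is*

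- (a) $\lesssim m(n+m+t)/N$;
- (b) $\lesssim m\sqrt{(\operatorname{tr}\Sigma+m+t)/N}$;
- (c) *$O(N^{-\alpha/(\alpha+1)})$, if the $j$th eigenvalue of $W$ is at most $j^{-\alpha}$ for all $j$, where $\alpha>1$. The constant depends only on $\kappa,m,\alpha,t$.*

*Proof.* Parts (a) and (b) follow from $n_\lambda\le n$ and $n_\lambda\le\operatorname{tr}\Sigma/\lambda$.

For (c), the $j$th eigenvalue of $A_0^k(BB^\top+W)(A_0^k)^\top$ is $O(\|A_0^k\|^2j^{-\alpha})$. The map $M\mapsto\operatorname{tr}(M(M+\lambda I)^{-1})$ is subadditive on positive semidefinite matrices. Also, $\sum_j\min(1,bj^{-\alpha})\le\frac{\alpha}{\alpha-1}b^{1/\alpha}$ for $b>0$. Summing over $k$ gives $n_\lambda=O(\lambda^{-1/\alpha})$, so $\lambda=O(N^{-\alpha/(\alpha+1)})$. ∎

For $m\le n$, part (a) recovers the known optimal order $mn/N$ [19]. Parts (b) and (c) do not involve $n$. To choose $\lambda$ in practice one needs upper bounds on $\kappa$ and $n_\lambda$.

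### C. Lower bounds

Fix $M=\operatorname{diag}(\mu_1,\dots,\mu_{n-m})$ with $1\ge\mu_1\ge\cdots\ge\mu_{n-m}>0$, and set $\mu_j=0$ for larger $j$. For $\|\Theta\|\le1$, consider the plant with state $x=(y,v)\in\mathbb R^m\times\mathbb R^{n-m}$ given by
$$y_{k+1}=\Theta v_k+u_k+w_k^y,\qquad v_{k+1}=w_k^v,\qquad W=\operatorname{diag}(I,M),\qquad Cx=y. \tag{20}$$
Since $A^2=0$, Assumption 2.1 holds with $K_0=H=0$ and $\kappa=2$. Also $\Sigma=\operatorname{diag}(2I+\Theta M\Theta^\top,M)$, so $\sigma_{m+j}=\mu_j$.

**Theorem 4.7.** *There is a universal $c>0$ such that the following statements hold for every $M$.*

(a) *Let $m\le r\le n-m$. There are a plant (20) and a POD basis $V$ of order $r$ for which every gain of the form $\hat K=K'V^\top$ satisfies*
$$J(\hat K)-J^\star\ge\tfrac12(\sigma_{r+1}+\cdots+\sigma_{r+m}).$$

(b) *Let $m\le q\le n-m$. Consider any method that applies $N$ inputs from $x_0=0$, possibly adaptively and at random, and returns a gain $\hat K$. There is a plant (20) on which, with probability at least $c$,*
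$$J(\hat K)-J^\star\ge c\,m\min(\mu_q,\ q/N).$$

*Proof.* The DARE gives $P=\operatorname{diag}(I,\Theta^\top\Theta/2)$, $S=2I$ and $K=[0\ \ \Theta/2]$. Under any gain $\hat K=[K_y\ \ K_v]$, the vector $v_k$ is independent of $y_k$. The cost difference formula therefore gives
$$J(\hat K)-J^\star\ge\tfrac12\|(2K_v-\Theta)M^{1/2}\|_F^2. \tag{21}$$

For (a), the first $r$ coordinates of $x$ span a POD subspace for every $\Theta$. Let $\Theta$ select the next $m$ coordinates. The gain $\hat K$ vanishes on them, and (21) gives the claim.

For (b), let $\rho^2=\min(\mu_q,q/N)$, and let $M_q$ be the leading $q\times q$ block of $M$. Set $\Theta=[\Psi M_q^{-1/2}\ \ 0]$ with $\Psi\in\mathbb R^{m\times q}$. This plant is admissible whenever $\|\Psi\|\le\rho$. The likelihood depends on $\Psi$ only through the regression
$$y_{k+1}-u_k=\Psi\phi_k+w_k^y .$$
Here $\phi_k=[M_q^{-1/2}\ \ 0]v_k$ is standard Gaussian for $k\ge1$, and $\phi_0=0$, whatever inputs are used.

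A standard Gaussian $m\times q$ matrix $\mathcal G$ with $m\le q$ satisfies $\mathbb E\|\mathcal G\|^4\le c_0q^2$ for a universal $c_0\ge1$. Use the prior $\Psi=s\mathcal G$ with $s^2=\rho^2/(16c_0q)$, and note that $Ns^2\le1$. Each row of $\Psi$ has posterior covariance $(s^{-2}I+\sum_k\phi_k\phi_k^\top)^{-1}$. By Jensen's inequality, every estimator satisfies
$$\mathbb E\|\hat\Psi-\Psi\|_F^2\ge\frac{mq}{s^{-2}+N}\ge\frac{mqs^2}2 .$$

Let $\hat\Psi$ be the Frobenius projection of the first $q$ columns of $2K_vM^{1/2}$ onto the convex set $\{\|\cdot\|\le\rho\}$. The event $\|\Psi\|>\rho$ contributes at most $4m\,\mathbb E\|\Psi\|^4/\rho^2\le mqs^2/4$ to the expectation above. Hence some fixed $\Psi$ with $\|\Psi\|\le\rho$ has
$$\mathbb E\|\hat\Psi-\Psi\|_F^2\ge m\rho^2/(64c_0).$$
For this $\Psi$, the squared error never exceeds $4m\rho^2$. So it is at least $m\rho^2/(128c_0)$ with probability at least $1/(512c_0)$. Projection does not increase the distance to $\Psi$, and (21) completes the proof. ∎

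Part (a) matches (13) up to a constant. To compare part (b) with Theorem 4.5, let $\ell=\max_q\min(\mu_q,q/N)$. Suppose that $\mu_m\ge m/N$ and that the spectrum decays regularly:
$$\sum_{j>q}\mu_j\le\nu q\mu_q\qquad\text{for all }q\ge1. \tag{22}$$
Polynomial decay $j^{-\alpha}$ with $\alpha>1$ and exponential decay both satisfy (22) with $\nu$ independent of $n$.

Under these conditions $N\ell\ge m$, and the maximum defining $\ell$ is attained at some $q\ge m$. The lower bound is thus $cm\ell$. Now let $q_*$ be the first index with $\mu_{q_*}\le\ell$. Then $q_*\le N\ell+1\le2N\ell$, and for every $\lambda\ge\ell$,
$$n_\lambda\le m+(1+\nu)q_*\le(3+2\nu)N\ell .$$
Hence $\lambda=2^p(4+2\nu+t)\ell$ satisfies (18). Once this value is at most $2^{-p}$, Theorem 4.5 gives excess cost $O((\nu+t)m\ell)$. For such spectra, POD followed by least squares and a reduced DARE is therefore minimax optimal up to constants, even among methods that choose their inputs adaptively.

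### D. Comparison with the closest bound

We restate the covariance-weighted bound of Perdomo et al. in our notation.

**Proposition 4.8** (Theorem 2.1 of [8]). *Let the cost weights satisfy $Q,R\succ I$. Let $\hat K$ and $K_0$ be the LQR gains of two models, each within $1/(229\|P\|^3)$ of $(A,B)$ in operator norm. For the first model $(\hat A,\hat B)$, set $\varepsilon=\max\{\|(\hat A-A)\Sigma^{1/2}\|_F,\|\hat B-B\|_F\}$. Then*
$$J(\hat K)-J^\star\le O(1)\,M_\star^{36}\,\mathcal L\,e^{\sqrt{\mathcal L}/50}\,\varepsilon^2,$$
*where $M_\star=\max\{\|A\|^2,\|B\|^2,\|P\|,\|W\|,1\}$ and $\mathcal L=\log(e+2e\|\hat A-A\|^2\operatorname{tr}\Sigma/\varepsilon^2)$.*

Both this bound and ours are independent of the state dimension, but they differ in three ways for POD models. First, the operator norm hypothesis can fail at every order $r<n$, as in Example 2.3. In [8] it is secured by an initial estimate of the full plant or by an alignment condition, and Theorem 4.5 needs neither. Second, $\varepsilon^2$ can involve all discarded eigenvalues. For $A=I/2$ and $\hat A=VA_rV^\top$, it is at least $\frac14\sum_{j>r}\sigma_j$. The bound (13) involves only $m$ of them and has no factor $\mathcal L$. Third, as in [1], our state cost need only be detectable.

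## V. Conclusion

The error of a POD model need not be small in norm, but it is dissipative, and the DARE is stable under such errors in a weighted sense. For stabilizable and detectable discrete-time plants, a reduced LQR design is therefore stabilizing once the first discarded eigenvalue is small. Its excess cost is governed by the first $m$ discarded eigenvalues, plus a statistical term when the model is learned from modes above the noise floor. The results assume full state snapshots, an initial stabilizing gain, and white probing. Output feedback, continuous time, and the best power of $\kappa$ are not treated here.

## Appendix: Supplemental Lemmas

The first lemma collects standard conversions between frequency and time domain bounds.

**Lemma A.1.**

(a) *If $M$ is Schur and $x_{k+1}=Mx_k+f_k$, then $\sum_{k\le\bar k}|x_k|^2\le\hat c(M)^2\big(|x_0|^2+\sum_{k<\bar k}|f_k|^2\big)$.*

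(b) *If $\sum_k|M^kx|^2\le\Gamma|x|^2$ for all $x$, then $\|M^k\|^2\le\Gamma(1-1/\Gamma)^k$ and $\hat c(M)\le\sum_k\|M^k\|\le2\Gamma^{3/2}$.*

(c) *Under Assumption 2.1, each of $\|P\|,\|K\|,\|S\|,\hat c(L),\|\Sigma\|$ is $\lesssim1$.*

*Proof.* For (a), treat $x_0$ as an input at time $-1$, set $f_k=0$ for $k\ge\bar k$, and apply Parseval's identity.

For (b), the matrix $Z=\sum_k(M^k)^\top M^k$ satisfies $I\preceq Z\preceq\Gamma I$ and $M^\top ZM=Z-I\preceq(1-1/\Gamma)Z$. Iterate this inequality and sum the geometric series.

For (c), part (a) bounds the total cost of $K_0$, so $\|P\|\lesssim1$. This also bounds $S$, and it bounds $K$ because $K^\top K\preceq P$. Optimal trajectories satisfy $x_{k+1}=(A-HC)x_k+HCx_k+Bu_k$. Part (a) then gives $\sum_k|L^kx_0|^2\lesssim|x_0|^2$, and (b) bounds $\hat c(L)$. Finally, $\|\Sigma\|\le\|BB^\top+W\|\sum_k\|A_0^k\|^2\lesssim1$. ∎

The second lemma uses two published concentration bounds.

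**(F1)** [20]. Let $\hat\Phi$ be the sample covariance of $N'$ i.i.d. $\mathcal N(0,\Phi)$ vectors, with $\|\Phi\|\le b$. Let $t\ge1$ and $\eta:=(b^{-1}\operatorname{tr}\Phi+t)/N'\le1$. With probability at least $1-e^{-t}$, $\|\hat\Phi-\Phi\|\le c_1b\sqrt\eta$, where $c_1$ is universal.

**(F2)** [21, Theorem 1]. Let $x_k$ be $\mathcal F_k$-measurable. Let the scalar $e_k$ be $\mathcal F_{k+1}$-measurable and conditionally $\mathcal N(0,s^2)$ given $\mathcal F_k$. Fix $Z_0\succ0$ and set $Z=Z_0+\sum_{k<N}x_kx_k^\top$. With probability at least $1-e^{-t}$,
$$\Big|Z^{-1/2}\sum_{k<N}x_ke_k\Big|^2\le s^2\big(\log\det(Z_0^{-1}Z)+2t\big).$$

**Lemma A.2.** *Let Assumption 2.1 hold, and let $0<\lambda\le1$, $t\ge1$ and $\delta:=(n_\lambda+m+t)/N\ll\lambda$. With probability at least $1-5e^{-t}$:*

(a) *the first three quantities in (15) are $\lesssim\delta$, and $\|\hat\Sigma\|\lesssim1$;*

(b) *$\operatorname{tr}(\hat\Sigma(\Sigma+\lambda I)^{-1})\le2n_\lambda+4t$ and $\Sigma+\lambda I\preceq10(\hat\Sigma+\lambda I)$;*

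(c) *the last quantity in (15) is $\lesssim\delta$.*

*Proof.* We intersect five events, each of probability at least $1-e^{-t}$.

*Noise covariance.* The vectors $\zeta_k=(w_k,\xi_k)$ have covariance $\Phi=\operatorname{diag}(W,I)$, with $\|\Phi\|\le\kappa$. Since $\operatorname{tr}W\le\operatorname{tr}\Sigma\le(\|\Sigma\|+1)n_\lambda$, we have $\operatorname{tr}\Phi\lesssim N\delta$. By (F1), $\|\hat\Phi-\Phi\|^2\lesssim\delta$. This bounds the first two quantities in (15) and gives $\|B\Xi+E\|\lesssim1$. The matrix $X$ is the sum over $i\ge0$ of $A_0^i$ times a column shift of $B\Xi+E$. Hence $\|X\|\lesssim1$.

*State energy.* Let $y_k=(\Sigma+\lambda I)^{-1/2}x_k$. This is a centered Gaussian vector whose covariance has norm at most $1$ and trace at most $n_\lambda$. Therefore $\mathbb E\exp(|y_k|^2/4)\le\exp(n_\lambda/2)$. By convexity, the same bound holds with $|y_k|^2$ replaced by its average over $k<N$. Markov's inequality gives two more events:
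$$|y_N|^2\le2n_\lambda+4t,\qquad\frac1N\sum_{k<N}|y_k|^2\le2n_\lambda+4t. \tag{23}$$
These complete (a) and prove the first part of (b).

*Lower bound on $\hat\Sigma$.* By Lemma A.1, there is a deterministic integer $1\le\tau\lesssim\log(e/\lambda)$ such that $\|A_0^\tau\|^2\max(\|\Sigma\|,\|\hat\Sigma\|)\le\lambda$ on the first event. Since $\tau^2\lesssim1/\lambda$, we have $\tau^2\delta\ll1$. In particular, $N\ge4\tau$.

For $\tau\le k<N$, let $\tilde x_k=x_k-A_0^\tau x_{k-\tau}$. Its covariance is $\Sigma-A_0^\tau\Sigma(A_0^\tau)^\top$, which lies between $\Sigma-\lambda I$ and $\Sigma$. Within each residue class modulo $\tau$ these vectors are i.i.d., and each class has at least $N/(2\tau)$ members.

Apply (F1) to $(\Sigma+\lambda I)^{-1/2}\tilde x_k$ in each class, with $b=1$ and confidence parameter $t+\log\tau$. Then $\eta\le2\tau^2\delta\ll1$. By a union bound, on a fourth event every class has deviation at most $1/2$. Averaging over the classes gives
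$$\tfrac12\Sigma-\tfrac32\lambda I\preceq\frac1{N-\tau}\sum_{k=\tau}^{N-1}\tilde x_k\tilde x_k^\top\preceq\tfrac83\big(\hat\Sigma+A_0^\tau\hat\Sigma(A_0^\tau)^\top\big)\preceq3(\hat\Sigma+\lambda I).$$
This proves the rest of (b).

*Cross term.* Let $\mathcal M=(\hat\Sigma+\Sigma+\lambda I)^{-1/2}X[E^\top\ \ \Xi^\top]$. For a fixed vector $v$, apply (F2) with $e_k=v^\top\zeta_k$ and $Z_0=N(\Sigma+\lambda I)$. The log-determinant is at most $\operatorname{tr}(\hat\Sigma(\Sigma+\lambda I)^{-1})$. So on (23), outside an event of probability $e^{-t'}$,
$$N|\mathcal Mv|^2\le(v^\top\Phi v)(2n_\lambda+4t+2t'). \tag{24}$$

For $i\ge0$, let $\mathcal E_i$ be the spectral subspace of $\Phi$ for the interval $(2^{-i-1}\kappa,2^{-i}\kappa]$, and let $q_i$ be its dimension. Then $\sum_i2^{-i}\kappa q_i\le2\operatorname{tr}\Phi$. The unit sphere of $\mathcal E_i$ has a $\frac12$-net with at most $5^{q_i}$ points. Apply (24) at each of them with
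$$t'=t_i:=t+i+1+q_i\log5 .$$
The total failure probability is at most $e^{-t}$, and this defines the fifth event. Since $\mathcal M$ vanishes almost surely on $\ker\Phi$,
$$N\|\mathcal M\|^2\le N\sum_i\|\mathcal M|_{\mathcal E_i}\|^2\le4\sum_i2^{-i}\kappa\,(2n_\lambda+4t+2t_i)\lesssim N\delta .$$
By (b), $\hat\Sigma+\Sigma+\lambda I\preceq11(\hat\Sigma+\lambda I)$, and (c) follows. ∎

## References

[1] R. Newton, L. Balzano, and P. Seiler, "A frequency domain approach to bounding Riccati equation perturbations," arXiv:2609.38515, 2026.

[2] J. A. Atwell and B. B. King, "Proper orthogonal decomposition for reduced basis feedback controllers for parabolic equations," *Math. Comput. Modelling*, vol. 33, 2001.

[3] J. L. Proctor, S. L. Brunton, and J. N. Kutz, "Dynamic mode decomposition with control," *SIAM J. Appl. Dyn. Syst.*, vol. 15, 2016.

[4] B. Peherstorfer and K. Willcox, "Data-driven operator inference for nonintrusive projection-based model reduction," *Comput. Methods Appl. Mech. Engrg.*, vol. 306, 2016.

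[5] M. M. Konstantinov, P. H. Petkov, and N. D. Christov, "Perturbation analysis of the discrete Riccati equation," *Kybernetika*, vol. 29, 1993.

[6] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," *NeurIPS*, 2019.

[7] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[8] J. C. Perdomo, M. Simchowitz, A. Agarwal, and P. Bartlett, "Towards a dimension-free understanding of adaptive linear control," *COLT*, 2021; arXiv:2103.10620.

[9] R. Newton, Z. Du, P. Seiler, and L. Balzano, "Optimality of POD for data-driven LQR with low-rank structures," *IEEE Control Syst. Lett.*, vol. 8, 2024.

[10] F. Tröltzsch and S. Volkwein, "POD a-posteriori error estimates for linear-quadratic optimal control problems," *Comput. Optim. Appl.*, vol. 44, 2009.

[11] A. Alla, M. Falcone, and S. Volkwein, "Error analysis for POD approximations of infinite horizon problems via the dynamic programming approach," *SIAM J. Control Optim.*, vol. 55, 2017.

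[12] K. Kunisch and S. Volkwein, "Proper orthogonal decomposition for optimality systems," *ESAIM: M2AN*, vol. 42, 2008.

[13] J. Lorenzetti, A. McClellan, C. Farhat, and M. Pavone, "Linear reduced order model predictive control," arXiv:2012.03384, 2020.

[14] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

[15] L. Pernebo and L. M. Silverman, "Model reduction via balanced state space representations," *IEEE Trans. Automat. Control*, vol. 27, 1982.

[16] H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems*. Wiley, 1972.

[17] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[18] A. Caponnetto and E. De Vito, "Optimal rates for the regularized least-squares algorithm," *Found. Comput. Math.*, vol. 7, 2007.

[19] B. D. Lee, I. Ziemann, A. Tsiamis, H. Sandberg, and N. Matni, "The fundamental limitations of learning linear-quadratic regulators," arXiv:2303.15637, 2023.

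[20] V. Koltchinskii and K. Lounici, "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, vol. 23, 2017.

[21] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.
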